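# READING THROUGH THE DECAY: LAGGED STATE UPDATES COPY A SCALAR AT DIFFERENCES OF THEIR LAGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Delay-SSD extends Mamba-2 by writing $m$ lagged inputs into one state under one input-dependent decay. The existing account of its reach credits each lag with a few neighboring offsets, a total linear in $m$. We show that the shared decay lets one layer copy quadratically many offsets, and no more. The task is to copy a scalar feature of i.i.d. tokens with an atomless law, with weights chosen separately for each offset. The layer has one scan, a linear readout, arbitrary token features, and step sizes that each depend on one token. Fix the number of heads, at least two, and the convolution width. The longest window of offsets that $m$ lags and state size $N$ can cover with relative squared error at most $1/2$ then has length $\Theta(m\min\{m,N\})$. It has length $O(m)$ if no lag looks ahead or if the decay is input independent. The additional offsets are differences of two lags. Sufficiently far from the lags, we determine exactly which offsets three or more heads can copy with vanishing error. For the lags $\{0,\pm W\}$ with $W$ large and a convolution of width at least two, the optimal error at offset $2W$ is $\Theta(\min\{1,W/N\})$.

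## 1 INTRODUCTION

A structured state space duality (SSD) head, the mixer of Mamba-2 (Dao & Gu, 2024), multiplies its whole state by one scalar at each step. This makes the head fast, but leaves it little means of picking out one distant position. Delay-SSD (Anonymous, 2027) feeds the state from a set of fixed lags, which may be negative and so look ahead. One decay is computed from the step sizes of all the lags.

That paper proves that heads without lags cannot isolate a long delay at any state size, when they are input independent or, on average, when they read independent tokens. For layers with lags it gives a count: a scan that resolves $r$ decay steps reaches at most $(r+1)m$ positions with $m$ lags (its Proposition 2). The count follows each lagged write as it fades. It leaves open what a layer can represent when it has both lags and input dependence.

The two interact. Through a negative lag, a token enters the state before it becomes the query, so the query can recognize its own earlier write even when the tokens are independent. Meanwhile the decay has multiplied that write by functions of the tokens at the other lags. The layer can thus copy a token far from every lag, with the value carried by the decay alone. We determine how far this goes for one layer with a linear readout that copies a scalar feature of i.i.d. atomless tokens (§2).

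- **A construction** (§3.1): with a convolution of width two, a single head with enough state reaches $p'-p$ for every lag $p'$ and every lag $p\le0$.
- **Matching limits** (§3.2–3.4): no state size reaches beyond a bounded margin around these differences (Theorem 2). Away from the lags the error falls no faster than $1/N$ (Theorem 3), and sufficiently far from them the reach of three or more heads has an exact description (Theorem 4).
- **A trade-off between lags and state** (§4): with at least two heads, and heads and convolution width fixed, covering $T$ offsets at error $1/2$ is possible exactly when $m\gtrsim\sqrt T$ and $mN\gtrsim T$ (Corollary 1).

## 2 THE LAYER AND THE TASK

### 2.1 Background: the Delay-SSD head

Let $\mathcal P\subset\mathbb Z$ be a set of $m$ lags containing $0$. Write $\bar x_t=(x_{t-w+1},\dots,x_t)$ for the window seen by a convolution of width $w\ge1$, so that $w=1$ means no convolution. A layer of $n$ heads with states $\mathbf S^h_t\in\mathbb R^N$ computes

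$$\alpha^h_t=\prod_{p\in\mathcal P}a^h_p(x_{t-p}),\qquad \mathbf S^h_t=\alpha^h_t\,\mathbf S^h_{t-1}+\sum_{p\in\mathcal P}\mathbf b^h_p(\bar x_{t-p}),\qquad y_t=\rho(\bar x_t)+\sum_{h=1}^n\mathbf q^h(\bar x_t)^\top\mathbf S^h_t. \tag{1}$$

This is the Delay-SSD update followed by a scalar linear readout. The gate $a_p$ is $\exp(-A\Delta^{(p)})$, the write $\mathbf b_p$ is $\Delta^{(p)}\mathbf k^{(p)}$ times the value as seen by the readout, and $\rho$ is the skip. As in Mamba-2, keys, queries and values pass through the convolution and step sizes do not.

We allow all bounded measurable $\mathbf b^h_p,\mathbf q^h,\rho$ and all measurable gates with values in $(0,\theta]$ for some $\theta<1$. These bounds do not enter our estimates. Time runs over $\mathbb Z$, and the bounded solution of equation 1 is

$$y_t=\rho(\bar x_t)+\sum_{h}\sum_{s\le t}\sum_{p\in\mathcal P}\alpha^h_{s+1:t}\;\mathbf q^h(\bar x_t)^\top\mathbf b^h_p(\bar x_{s-p}),\qquad \alpha^h_{s+1:t}=\prod_{p\in\mathcal P}\ \prod_{u:\ s<u+p\le t}a^h_p(x_u). \tag{2}$$

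### 2.2 Error and reach

The tokens are i.i.d. with law $\mu$, and $f$ is a feature of one token with mean $0$ and variance $1$. The optimal error at offset $\tau$ is

$$\mathcal E_N(\tau)=\inf\ \mathbb E\big(y_t-f(x_{t-\tau})\big)^2,$$

with the infimum over layers with the given $\mathcal P,n,w$ and $N$. The zero output has error $1$. We say that $n$ heads *reach* $\tau$ if $\mathcal E_N(\tau)\to0$ as $N\to\infty$.

The set that governs reach is

$$\mathcal R=\{p'-p:\ p',p\in\mathcal P,\ p\le0\}.$$

It contains $\mathcal P$ and has at most $m^2$ elements. It equals $\mathcal P$ when no lag is negative, and the full difference set $\mathcal P-\mathcal P$ when no lag is positive. Several bounds use the constants

$$D=n(mw+1)^2,\qquad c_0=\frac1{2w(n+1)^4(4D)^{n+1}},$$

which depend on neither $N$ nor the positions of the lags.

## 3 WHAT ONE DELAY-SSD LAYER CAN COPY, AND WHAT THE SHARED DECAY BUYS

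This section shows how to reach $\mathcal R$ (§3.1), that little else can be reached (§3.2), and what the new offsets cost (§3.3). It ends with the exact answer away from the lags (§3.4). All proofs are in Appendix A.

### 3.1 The decay binds two lags

**Theorem 1 (Copying at a difference of lags).** *Let $\mu$ be atomless and let $p',p\in\mathcal P$ with $p\le0$. Suppose that $w\ge2$ or $p-1\in\mathcal P$. Then one head reaches $p'-p$, and for $n\ge2$,*

$$\mathcal E_N(p'-p)\le\frac{3(|p|+1)}{N}.$$

The head writes a hash of the token at lag $p$ and subtracts it one step later, scaled by the nominal decay $\beta$. The actual decay is $\beta(1+\eta f)$, with $f$ evaluated at lag $p'$. The subtraction therefore leaves a residue proportional to the hash times $f$, which pairs a key from one lag with a value from another. When the hashed token enters the query's window, it retrieves that value.

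What matters is that the key is written ahead of the query. Adding the same amount to every lag and lagging the query equally only delays the output, so a causal layer with a lagged query has the same ability.

### 3.2 Nothing far from the differences

The product $\alpha_{s+1:t}$ involves every lag over a long stretch of tokens, so one might hope to combine three or more lags. The next bound rules this out.

**Theorem 2 (Only differences).** *For every $\mu$ and every $N$, if $g=\operatorname{dist}(\tau,\mathcal R)\ge2w-1$, then*

$$\mathcal E_N(\tau)\ge1-\frac{n+1}{g-2w+2}.$$

Every reachable offset thus lies within $n+2w-1$ of $\mathcal R$. The obstacle in the proof is that, with negative lags, the state already depends on future queries. We move one query window through a block by permuting the block's tokens. This preserves the total decay across the block and leaves a matrix of rank at most $n+1$, whatever $N$ is.

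### 3.3 What a difference costs

A lag is copied to any accuracy with $N=1$. A difference far from the lags needs a large state and an input-dependent decay.

**Theorem 3 (The price in state).** *Let $\mu$ be arbitrary, $g=\operatorname{dist}(\tau,\mathcal P)$ and $K=\lfloor g/(2w)\rfloor\ge1$.*

*(a) $\mathcal E_N(\tau)\ge1-nN/K$. A layer with constant gates has error at least $1-n/K$ for every $N$.*

*(b) If $K\ge n+1$, then $\mathcal E_N(\tau)\ge c_0\,g/(g+N)$.*

Part (a) counts dimensions and says nothing once $nN\ge K$. Part (b) holds for all $N$ and shows that the rate $1/N$ in Theorem 1 is optimal at these offsets. The new offsets are also limited in width, because their values travel through scalar gates.

**Proposition 1 (The price in channels).** *Suppose $\operatorname{dist}(\tau,\mathcal P)\ge2w(n+1)$. If a layer of $n$ heads with $C$ linear outputs copies $C$ orthonormal centered features at offset $\tau$, its mean error per feature is at least $c_0(1-nm/C)$, for every $\mu$ and $N$.*

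### 3.4 The exact reach away from the lags

The margin in Theorem 2 grows with the number of heads. Far from the lags it is set by the convolution alone. Let $\mathcal Z=\{z\in\mathbb Z:\operatorname{dist}(z,\mathcal R)<w\}$.

**Theorem 4 (Exact reach).** *Let $\operatorname{dist}(\tau,\mathcal P)\ge10nwm^2$. If $\mu$ is atomless and $n\ge3$, then $n$ heads reach $\tau$ if and only if both $\tau$ and $\tau+1$ lie in $\mathcal Z$. If either lies outside $\mathcal Z$, then $\mathcal E_N(\tau)\ge c_0$ for every $N$, and this holds for all $\mu$ and all $n\ge1$.*

A query that finds its own write learns a product of gates over a run of tokens, and the run ends at a point of $\mathcal Z$. The product is symmetric in the tokens of the run, so singling out one token takes an endpoint on each side of it.

## 4 CONSEQUENCES FOR THE CHOICE OF LAGS

**When the offset is unknown.** The lags are fixed before training, so it is useful to choose them such that every offset in a window remains available to the weights. Let $T(m,N)$ be the largest $T$ for which some set of at most $m$ lags has $\mathcal E_N(\tau)\le1/2$ for all $\tau=0,\dots,T-1$.

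**Corollary 1 (Lags against state).** *For atomless $\mu$, $n\ge2$ and $w\ge1$,*

$$\tfrac1{15}\,m\min\{m,N\}\ \le\ T(m,N)\ \le\ 12nw\;m\min\{m,N\}.$$

*If negative lags are forbidden, or the gates must be constant, the upper bound becomes $12nw\,m$ for every $N$.*

For fixed $n$ and $w$, state can replace lags until about $\sqrt T$ lags remain, and no amount of state goes further.

**The lags $\{0,\pm W\}$.** Delay-SSD uses this set along each scan of an image of width $W$. Here $\mathcal R=\{-W,0,W,2W\}$, and the new offset is the pixel two rows up.

**Corollary 2 (Two rows up).** *Let $\mathcal P=\{0,\pm W\}$ and let $\mu$ be atomless. If $n,w\ge2$ and $W\ge2w(n+1)$, then*

$$\frac{c_0W}{W+N}\le\mathcal E_N(2W)\le\frac{3(W+1)}N.$$

*If $n\ge3$, $w\ge1$ and $W\ge91nw$, the reachable offsets at distance at least $90nw$ from $\mathcal P$ are exactly those with $2W-w+1\le\tau\le2W+w-2$. For $w=1$ there are none.*

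## 5 RELATED WORK

**Limits on delays.** The closest work is Anonymous (2027), which supplies the model and the question. Our results do not contradict it. Its impossibility theorems concern recurrences without lags, and its count uses a gradient-based notion of reach. Corollary 1 shows that no count linear in $m$ bounds the offsets that the weights can select. For linear time-invariant recurrences with $S$ states on white noise, François et al. (2025) prove the error bound $1-S/(\tau+1)$. Ran-Milo et al. (2024) show that real diagonal recurrences need exponentially large weights or dimension to approximate a delay. Theorem 3(a) is the familiar rank argument behind bounds on the number of states. Theorems 2, 3(b) and 4 apply where the state is too large for that argument. Qian et al. (2026) study a different extension, in which the state is delayed.

**Recall and selective decays.** Pairing a key with a neighboring value through a shift or short convolution is a standard route to associative recall (Fu et al., 2023). Huang et al. (2025) and Koren et al. (2026) analyze hashed versions of this circuit in Mamba, and our signed hash is that of Weinberger et al. (2009). Huang et al. also isolate a token as a difference of two step functions, using a positional encoding. Cirone et al. (2024) show that input-dependent transitions generate products of inputs. Our constructions use these ideas, but the pairing is done by the decay across two lags and the query retrieves its own token.

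**Sparse arrays.** In array processing, $m$ sensors yield correlations at order $m^2$ spacings (Moffet, 1968). The lag set in Corollary 1 is a nested array in the sense of Pal & Vaidyanathan (2010). An array estimates second-order statistics at the differences, whereas the layer here recovers an individual sample.

## 6 CONCLUSION

The shared decay of Delay-SSD multiplies information from different lags. In the setting studied here, this extends one layer's reach from its lags to their differences with the look-ahead lags, and to nothing beyond a bounded margin. For fixed heads and convolution width, the resulting trade-off between lags and state is tight up to constants.

**Limitations.** The results concern representation, and we do not claim that training finds these weights. The lower bounds do not cover nonlinear readouts, positional embeddings, several scans or layers, or step sizes computed after a convolution. They therefore do not apply to the full vision block of Delay-SSD. The constructions need tokens rich enough to hash. The constant $c_0$ is small, and the dependence of Corollary 1 on $n$ and $w$ is not settled.

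## AI USE STATEMENT

An AI system produced the results, proofs and text. No experiments were run, and the proofs have not been checked by a person or a proof assistant.

## A PROOFS

Intervals are intervals of integers. Step $s$ *reads* position $u$ if $x_u$ belongs to $\bar x_{s-p}$ for some $p\in\mathcal P$. For a set $U$ of positions, $\mathbb E_U$ integrates over the tokens in $U$ and fixes the others. In the lower bounds, $\varepsilon$ is the error of a given layer, which is the same at every $t$. We use the following fact.

**(R)** If $K$ vectors lie in a subspace of dimension $r$, their squared distances to $K$ orthonormal vectors sum to at least $K-r$.

Indeed, the squared norms of the projections of the orthonormal vectors onto the subspace sum to at most $r$.

**A hash.** Let $\mu$ be atomless. Approximate $f$ in $L^2$ by a function with finitely many values and second moment at most $1$. By the triangle inequality it suffices to prove the constructions for that function, which we again call $f$.

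Split each level set of $f$ into $2N$ parts of equal measure, and let $\phi$ map these parts to the $2N$ signed standard basis vectors of $\mathbb R^N$. Then $\phi(x)$ is uniform on these vectors and independent of $f(x)$.

For $\beta\in(0,1)$, $p'\in\mathcal P$ and small $\eta>0$, the decay

$$\alpha_s=\beta\big(1+\eta f(x_{s-p'})\big) \tag{3}$$

is admissible: take $a_{p'}=\beta^{1/m}(1+\eta f)$ and set the other gates to $\beta^{1/m}$.

**Theorem 1 (copying at a difference of lags).** Put $d=-p$ and $\beta^2=(d+1)/(d+2)$. Let $\psi_s=\phi(x_{s-1})$ if $w\ge2$, and $\psi_s=\phi(x_s)$ if $w=1$. In both cases $\psi_t$ is a function of $\bar x_t$.

At step $s$, both heads write $\psi_{s+d+1}-\beta\psi_{s+d}$. For $w\ge2$ this is a function of $\bar x_{s-p}$. For $w=1$ its two terms are written through the lags $p-1$ and $p$.

Head 1 has the decay of equation 3, and head 2 has the constant decay $\beta$. Substitution in equation 1 shows that the bounded solutions are

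$$\mathbf S^2_s=\psi_{s+d+1},\qquad \mathbf S^1_s=\psi_{s+d+1}+\eta\beta\,\mathbf M_s,\qquad\text{where}\quad \mathbf M_s=\alpha_s\mathbf M_{s-1}+f(x_{s-p'})\,\psi_{s+d}.$$

With the queries $\pm\psi_t/(\eta\beta^{d+1})$, the output is $y_t=\beta^{-d}\psi_t^\top\mathbf M_t$. As $\eta\to0$ it tends to

$$\sum_{j\ge0}\beta^{j-d}f(x_{t-j-p'})\;\psi_t^\top\psi_{t+d-j}. \tag{4}$$

The convergence is uniform in the input and in $N$. With $F=\max|f|$, the difference is at most $\beta^{-d}F\sum_j\beta^j\big((1+\eta F)^j-1\big)$.

The term $j=d$ of equation 4 is the target $f(x_{t-(p'-p)})$. Given $\psi_t$ and all values of $f$, the other inner products are independent, with mean $0$ and variance $1/N$. The error of equation 4 is therefore at most

$$\frac1N\sum_{j\ge0}\beta^{2(j-d)}=\frac{d+1}N\Big(1+\frac1{d+1}\Big)^{d+1}<\frac{3(d+1)}N.$$

Omitting head 2 adds the term $\psi_t^\top\psi_{t+d+1}/(\eta\beta^{d+1})$, of $L^2$ norm $1/(\eta\beta^{d+1}\sqrt N)$. Taking $\eta=N^{-1/4}$ and $N\to\infty$ shows that one head reaches the offset. □

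**Theorem 2 (only differences).** Equation 2 has the following symmetry.

**(S)** If $J$ is an interval and neither $s$ nor $t$ lies in $J+\mathcal P$, then $\alpha^h_{s+1:t}$ is a symmetric function of the tokens in $J$.

This holds because each $J+p$ lies either inside or outside $(s,t]$.

Let $K=g-2w+2$, and let $t$ range over the $K$ times in $[w,g-w+1]$. Put $Q=[1,g-w+1]$, and let $U$ be the interval of the $K$ target positions $t-\tau$. Define two sets of steps,

$$\mathcal A=\bigcup_{p\in\mathcal P,\ p\le0}\big([1,g]+p\big),\qquad \mathcal B=\bigcup_{p'\in\mathcal P}\big([1,g]-\tau+p'\big).$$

They are disjoint, since a common element would give $|\tau-(p'-p)|<g$. In particular $Q\subset\mathcal A$ and $U\subset\mathcal B$ are disjoint. Every step that reads $U$ lies in $\mathcal B$. Every step $s\le g$ that reads $Q$ lies in $\mathcal A$, because positive lags read $Q$ only at positive steps and $[1,g]\subset\mathcal A$.

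For each $t$, fix a permutation of $Q$ that moves $x_1,\dots,x_w$, in order, to the window ending at $t$. Let $y^{(t)}$ be the output at time $t$ on the permuted sequence. The permutation preserves the law of the input and fixes $U$, so $\mathbb E(y^{(t)}-f(x_{t-\tau}))^2=\varepsilon$. The query is now $\mathbf q^h(\bar x_w)$ for every $t$. We split equation 2 according to the step $s\le t$.

If $s\notin\mathcal B$, the write does not involve $U$. Since also $t\notin\mathcal B$, (S) shows that the term is symmetric in the tokens of $U$. So is the skip.

If $s\in\mathcal B$, then $s\le0$, because $[1,t]\subset\mathcal A$. If such steps exist, let $s_0$ be the largest nonpositive element of $\mathcal B$, and factor $\alpha^h_{s+1:t}=\alpha^h_{s+1:s_0}\,\alpha^h_{s_0+1:t}$. Neither $s$ nor $s_0$ reads $Q$. Hence the write at $s$ and, by (S), the first factor are unchanged by the permutation. The second factor does not involve $U$, because $(s_0,t]$ misses $\mathcal B$.

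It follows that

$$y^{(t)}=\sum_{h=1}^n\lambda^h_t\,F^h+V_t,$$

where $\lambda^h_t$ does not involve $U$, $F^h$ does not depend on $t$, and $V_t$ is symmetric in the tokens of $U$. By symmetry, $\mathbb E_U[V_tf(x_u)]$ is the same for all $u\in U$. The $K\times K$ matrix $M_{tu}=\mathbb E_U[y^{(t)}f(x_u)]$ thus has rank at most $n+1$. The $f(x_u)$ are orthonormal, so Bessel's inequality and (R) give

$$K\varepsilon\ \ge\ \mathbb E\sum_{t,u}\big(M_{tu}-\mathbf 1[u=t-\tau]\big)^2\ \ge\ K-n-1.\qquad\square$$

**A common setup for the remaining lower bounds.** Let $g=\operatorname{dist}(\tau,\mathcal P)$. Choose the following objects.

- Times $w\le t_1<\dots<t_K\le g-w$ with gaps of at least $2w$. The *block* $B_i=[t_i-w+1,t_i]$ has contents $X_i=\bar x_{t_i}$.
- A set $U$ that contains every $t_i-\tau$ and lies within distance $1$ of these positions.
- Centered orthonormal functions $e_1,\dots,e_K$ of the tokens in $U$, with $\mathbb E_U[f(x_{t_i-\tau})e_l]=\gamma\,\mathbf 1[i=l]$.

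If $u\in U$ and $v\in[2-w,t_K+w-1]$, then $|u+\tau-v|\le t_K+w-1<g$, so $u\ne v-p$ for every lag $p$. Consequently no step in $[1,t_K]$ reads $U$, and no window meets both $U$ and a block. By the spacing of the times, no window meets two blocks.

Let $M_i\in\mathbb R^K$ be the row vector with entries $\mathbb E_U[y_{t_i}e_l]$. Let $G_i$ be $M_i$ minus $\gamma$ times the $i$-th unit vector. By Bessel's inequality, $\mathbb E|G_i|^2\le\varepsilon$. The tokens in $U$ affect $y_{t_i}$ only through the states at time $0$, so

$$M_i=\sum_{h=1}^n\alpha^h_{1:t_i}\;\mathbf q^h(X_i)^\top\Sigma^h, \tag{5}$$

where $\Sigma^h\in\mathbb R^{N\times K}$ has columns $\mathbb E_U[\mathbf S^h_0e_l]$. This holds for every value of the tokens outside $U$. Note that $\Sigma^h$ may depend on all the blocks.

By equation 2, a block with contents $(\xi_1,\dots,\xi_w)$ contributes to a decay product a factor of the form

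$$\prod_{(k,p):\ s'<k+p\le t'}a^h_p(\xi_k)$$

for some integers $s',t'$. Since $k+p$ takes at most $mw$ values, there are at most $D$ such functions over all heads, including the constant $1$. Let $\mathcal G$ be their span. Let $\Pi_j$ be the orthogonal projection onto $\mathcal G$ in the variable $X_j$, and put $G_{ij}=(1-\Pi_j)G_i$ for $j\neq i$.

**Lemma 1 (Repeating a query).** *For each $i$, $\sum_{j\ne i}\mathbb E|G_{ij}|^2\le\varepsilon$. For each set $I\subset[1,K]$ of size $n+1$,*

$$\gamma^2\le2(n+1)^2(4D)^n\Big(\varepsilon+DN\sum_{i,j\in I,\ i\ne j}\mathbb E|G_{ij}|^2\Big). \tag{6}$$

*Proof.* Fix the tokens outside $U$ and the blocks.

*Structure of $G_i$.* Each of the $2w-1$ windows that meet $B_j$ is now a function of $X_j$ alone. Let $\mathcal V_j$ be spanned by $\mathcal G$ and its products with the coordinates of the writes $\mathbf b^h_p$ on these windows. Then

$$\dim\mathcal V_j\le D\big(1+(2w-1)nmN\big)\le D^2N.$$

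Each term of equation 2 contains one write. For fixed $X_i$, each coordinate of $G_i$ is therefore a linear combination of products $\prod_{j\ne i}v_j(X_j)$ in which every $v_j$ lies in $\mathcal G$, except that one of them may lie in $\mathcal V_j$. The series converges absolutely, so its terms can be collected into finitely many such products.

Hence $(1-\Pi_j)(1-\Pi_{j'})G_i=0$ for distinct $j,j'\ne i$. The $G_{ij}$ are thus mutually orthogonal projections of $G_i$, which proves the first claim. Moreover, $G_{ij}$ lies in $\mathcal V_j$ in the variable $X_j$, and in $\mathcal G$ in each block other than $B_i$ and $B_j$. For $i\in I$, the remainder

$$H_i=G_i-\sum_{j\in I\setminus\{i\}}G_{ij}=\Big(\prod_{j\in I\setminus\{i\}}\Pi_j\Big)G_i$$

lies in $\mathcal G$ in each variable $X_j$ with $j\in I\setminus\{i\}$, and $\mathbb E|H_i|^2\le\varepsilon$.

*Equal blocks.* Draw $X\sim\mu^w$ and set $X_i=X$ for all $i\in I$, leaving the other blocks independent. A star denotes evaluation at this input. By equation 5, the $n+1$ rows $M_i^*$ with $i\in I$ lie in the span of the $n$ vectors $\mathbf q^h(X)^\top\Sigma^{h*}$. By (R) and Cauchy–Schwarz,

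$$\gamma^2\le\sum_{i\in I}|G_i^*|^2\le(n+1)\sum_{i\in I}\Big(|H_i^*|^2+\sum_{j\in I\setminus\{i\}}|G_{ij}^*|^2\Big). \tag{7}$$

*Return to independent blocks.* Equal blocks may have probability zero under the input law, so we compare point values with $L^2$ norms. For a finite-dimensional space $\mathcal W$ of bounded functions of a block, let $\kappa_{\mathcal W}(X)$ be the sum of the squares of an orthonormal basis at $X$. Its mean is at most $\dim\mathcal W$. The members of $\mathcal W$ that vanish almost everywhere all vanish outside a single null set. We discard these null sets for $\mathcal G$ and the $\mathcal V_j$.

Expanding in product bases and applying Cauchy–Schwarz gives

$$|H_i^*|^2\le\kappa_{\mathcal G}(X)^n\,\mathbb E'|H_i|^2,\qquad |G_{ij}^*|^2\le\kappa_{\mathcal G}(X)^{n-1}\kappa_{\mathcal V_j}(X)\,\mathbb E'|G_{ij}|^2,$$

where $\mathbb E'$ keeps $X_i=X$ and integrates the $n$ other blocks of $I$ independently.

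By Markov's inequality, with probability at least $1/2$ we have both $\kappa_{\mathcal G}(X)\le4D$ and $\sum_{j\in I}\kappa_{\mathcal V_j}(X)\le4(n+1)D^2N$. Insert these bounds in equation 7 on that event, and take expectations over $X$ and all remaining tokens. This gives

$$\frac{\gamma^2}2\le(n+1)(4D)^n\Big((n+1)\varepsilon+(n+1)DN\sum_{i,j\in I,\ i\ne j}\mathbb E|G_{ij}|^2\Big),$$

which is equation 6. □

Only terms of equation 2 whose write window meets $B_j$ contribute to $G_{ij}$. Such a term involves $U$ only through its decay product. Equation 6 therefore has the following consequence.

**(V)** Let $K\ge n+1$ and $\gamma^2\ge1/2$. Suppose that $\mathbb E_U[\alpha^h_{s+1:t_i}e_l]=0$ for all $h,i,l$ and all steps $s\le t_i$ that read a block. Then every $G_{ij}$ vanishes and $\varepsilon\ge c_0$.

**Theorem 3 (the price in state).** Use the common setup with $t_i=(2i-1)w$, $U=\{t_i-\tau:i\le K\}$, $e_l=f(x_{t_l-\tau})$ and $\gamma=1$. This is allowed because $t_K+w=2wK\le g$.

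(a) By equation 5, the rows $M_i$ span at most $nN$ dimensions, so (R) gives $K\varepsilon\ge K-nN$.

If the gates are constant, only writes whose window meets $U$ contribute to $\Sigma^h$, so $\Sigma^h$ does not depend on the blocks. After averaging over the blocks, the rows $M_i$ lie in the span of the $n$ vectors $(\mathbb E\mathbf q^h)^\top\Sigma^h$. Jensen's inequality and (R) give $K\varepsilon\ge K-n$.

(b) Choose $I$ uniformly among the subsets of size $n+1$. By the first claim of Lemma 1, the sum in equation 6 has mean at most

$$\frac{n(n+1)}{K(K-1)}\,K\varepsilon\le\frac{(n+1)^2\varepsilon}K.$$

Since $K\ge g/(4w)$, we obtain

$$1\le2(n+1)^2(4D)^n\Big(1+\frac{4w(n+1)^2DN}g\Big)\varepsilon\le\frac1{c_0}\Big(1+\frac Ng\Big)\varepsilon.\qquad\square$$

**Proposition 1 (the price in channels).** Keep the times and the set $U$ of the previous proof. For $u=t_l-\tau$, the condition $u+p\le t_i$ is equivalent to $p<\tau$, because $|p-\tau|\ge g>|t_i-t_l|$. The factor of $\alpha^h_{s+1:t_i}$ that depends on $x_u$ is thus either $1$ or one of the at most $nm$ functions

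$$\prod_{p\in\mathcal P,\ p'\le p<\tau}a^h_p,\qquad h\le n,\ p'\in\mathcal P.$$

Apply the same orthogonal change of basis to the features and the outputs, so that at least $C-nm$ features are orthogonal to all these functions. The total error is unchanged, and each new output has the form of equation 1 with the same gates. Each of these features satisfies the hypothesis of (V) and so has error at least $c_0$. □

**Theorem 4 (exact reach).** *Necessity.* Let $z\in\{\tau,\tau+1\}$ lie outside $\mathcal Z$. We choose $K=n+1$ times in $[w,w+8nwm^2]$, at least $2w$ apart, such that

$$z+t_j-t_l\notin\mathcal Z\quad\text{for all }j,l. \tag{8}$$

Since $|\mathcal Z|\le(2w-1)m^2$, each chosen time excludes at most $4w-1+2|\mathcal Z|<8wm^2$ candidates, so a greedy choice succeeds. After sorting, $t_K+w\le10nwm^2\le g$.

Put $u_l=t_l-z$, let $U$ consist of all $u_l$ and $u_l+1$, and set

$$e_l=\big(f(x_{u_l})-f(x_{u_l+1})\big)/\sqrt2.$$

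One of $u_l$ and $u_l+1$ equals $t_l-\tau$, so the common setup applies with $\gamma^2=1/2$. By (V), it suffices to show that $\alpha^h_{s+1:t_i}$ is symmetric in $x_{u_l}$ and $x_{u_l+1}$ whenever a step $s\le t_i$ reads a block $B_j$.

By equation 2, symmetry can fail only if $u_l+p'\in\{s,t_i\}$ for some lag $p'$. No step in $[1,t_K]$ reads $U$, so this forces $s=u_l+p'\le0$. Step $s$ reads $B_j$ through some lag $p$, which means $|s-p-t_j|<w$. Since $s\le0$ and $t_j\ge w$, we have $p<0$. Then

$$z+t_j-t_l=t_j-s+p'$$

is at distance less than $w$ from $p'-p\in\mathcal R$, contradicting equation 8.

*Sufficiency.* For $a\le b$ write $L(a,b)=\sum_{a\le u<b}f(x_{t-u})$, and put $L(b,a)=-L(a,b)$.

Let $z\in\{\tau,\tau+1\}$, and write $z=p'-p+\delta$ with $p',p\in\mathcal P$, $p\le0$ and $|\delta|<w$. The number $j=z-p'$ exceeds $-w$ and satisfies $|j|\ge g-1\ge w$, so $j>0$. Choose $i,i'\in[0,w-1]$ with $i-i'=\delta$.

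Take a head with the decay of equation 3 and $\beta=1/2$. Let it write $\phi(x_{s-p-i'})$ through lag $p$ and use the query $\phi(x_{t-i})/(\eta\beta^j)$, and add $-1/\eta$ to the skip. Key and query hash the same position exactly when $s=t-j$. Every other inner product has $L^2$ norm $N^{-1/2}$, and the decay products are bounded by a geometric sequence. As $N\to\infty$, the output therefore tends in $L^2$ to

$$\frac1\eta\Big(\prod_{p'\le u<z}\big(1+\eta f(x_{t-u})\big)-1\Big).$$

This tends uniformly to $L(p',z)$ as $\eta\to0$.

Two heads thus approximate $L(p_1,\tau)$ and $L(p_2,\tau+1)$ for some lags $p_1,p_2$, and

$$f(x_{t-\tau})=L(p_2,\tau+1)-L(p_1,\tau)+L(p_1,p_2).$$

A third head supplies the last term. For lags $a<b$, give it a constant decay $\beta$, and let it write $f$ through lag $a$ and $-\beta^{b-a}f$ through lag $b$. Its state is $\sum_{a\le u<b}\beta^{u-a}f(x_{t-u})$, which tends to $L(a,b)$ as $\beta\to1$. □

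**Corollary 1 (lags against state).** Let $\ell=\lfloor\min\{m,N\}/6\rfloor$. If $\ell=0$, take $\mathcal P=[0,m-1]$. Each lag is copied by a head whose decay tends to zero, so $T\ge m$, which suffices. If $\ell\ge1$, take

$$\mathcal P=\{-\ell,\dots,-1\}\cup\{0,\ell,2\ell,\dots,(m-\ell-1)\ell\}.$$

Every $\tau$ with $0\le\tau<(m-\ell)\ell$ equals $p'-p$ for some $p'\in\mathcal P$ and $-\ell<p\le0$, and then $p-1\in\mathcal P$. Theorem 1 gives error at most $3\ell/N\le1/2$. Hence

$$T\ge(m-\ell)\ell\ge\frac{5m}6\cdot\frac{\min\{m,N\}}{12}\ge\frac{m\min\{m,N\}}{15}.$$

Conversely, suppose $\mathcal E_N(\tau)\le1/2$. Theorem 2 gives $\operatorname{dist}(\tau,\mathcal R)\le2n+2w$, which leaves at most $(4n+4w+1)|\mathcal R|\le12nw|\mathcal R|$ offsets. Here $|\mathcal R|\le m^2$, and $|\mathcal R|\le m$ if no lag is negative.

Theorem 3(a) gives $K\le2nN$, hence $\operatorname{dist}(\tau,\mathcal P)<6nwN$, which leaves at most $12nw\,mN$ offsets. For constant gates the same count holds with $N$ replaced by $1$. □

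**Corollary 2 (two rows up).** The upper bound is Theorem 1 with $p'=W$ and $p=-W$. The lower bound is Theorem 3(b) with $g=W$. The last claim is Theorem 4 with $m=3$, since the only part of $\mathcal Z$ at distance $w$ or more from $\mathcal P$ is $[2W-w+1,\,2W+w-1]$. □
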